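# Minimum Spanning Trees under Bounded Expansion: A Tight Adaptive Bound in the Distance-Oracle Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

March, Ram and Gray stated that the minimum spanning tree (MST) of an $N$-point metric with distinct distances can be computed in time $O(\max\{c^6,c_p^2c_l^2\}\,c^{10}N\log N\,\alpha(N))$. Here $c$, $c_p$ and $c_l$ are the expansion, cluster expansion and linkage expansion constants. Gaps were later found in their proof. Under the same hypotheses, with $c_l$ restricted to nonempty sets so that it is finite, we give a deterministic algorithm that takes time
$$O\big(c^6N\log N+c^3N\sqrt{c_pc_l}\big).$$
When $c$ is bounded by a sufficiently large constant, this is optimal in $N$ and the product $c_pc_l$ among algorithms that use a distance oracle and branch on comparisons.

We also give a bound that involves none of the three constants. In doubling dimension $\dim$, and for every $0<\varepsilon\le1$, a randomized version finds the exact MST in expected time $2^{O(\dim)}N\log N+(2/\varepsilon)^{O(\dim)}K_\varepsilon$. Here $K_\varepsilon$ is the size of a smallest certificate of optimality that uses the triangle inequality with a margin of $1+\varepsilon$. On metrics of bounded dimension whose triangle inequality is uniformly strict, this version is instance optimal up to a constant factor and an additive $O(N\log N)$.

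## 1. INTRODUCTION

We study the exact MST of a set $S$ of $N\ge2$ points in a metric space, where each distance $d(p,q)$ can be obtained in unit time. The MST determines the single-linkage clustering of $S$, and it is often needed for data sets on which evaluating every distance is too expensive.

**Adaptive Analysis.** Quadratically many distances can be necessary even in constant doubling dimension [2]. A subquadratic guarantee must therefore depend on further properties of the input. March, Ram and Gray [19] proposed three such properties. Their Theorem 5.1 bounds the time of a dual-tree version of Borůvka's algorithm by
$$O\big(\max\{c^6,c_p^2c_l^2\}\cdot c^{10}\,N\log N\,\alpha(N)\big),\tag{1}$$
where $\alpha$ is an inverse of Ackermann's function. Elkin [9] gave counterexamples to steps of the proof, proved a bound in other parameters, and proposed $c^{O(1)}N\log N$ as a goal.

**Our Contribution.** We describe an algorithm, LazyDualTreeKruskal, and prove the following. Section 3 defines all the parameters.

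- **A bound that improves every parameter factor of (1)** (Theorem 5.1). For distinct distances, the deterministic running time is
$$O\big(c^6N\log N+N\min\{c^2c_l,\ c^3\sqrt{c_pc_l}\}\big).$$
The factor $\alpha(N)$ disappears and $c^{16}$ becomes $c^6$. The exponent of $c_pc_l$ falls from $2$ to $1/2$, and this product no longer multiplies $\log N$.
- **A matching lower bound** (Theorem 6.1). With $c$ bounded by an absolute constant, $\Omega(N\sqrt{c_pc_l})$ distance queries and $\Omega(N\log N)$ comparisons can be necessary. In particular, no distance-oracle algorithm runs in time $c^{O(1)}N\log N$.
- **A bound by certificate size** (Theorem 5.2). In bounded doubling dimension and for fixed $\varepsilon\in(0,1]$, the expected time is $O(N\log N+K_\varepsilon)$. This can be near-linear on inputs with large, well-separated clusters, where (1) is worse than brute force.
- **Instance optimality** (Theorem 6.2). Fix $\eta>0$ and a bound on the doubling dimension. On each $\eta$-strict metric, the expected time is $O(N\log N+q)$, where $q$ is the expected number of queries made on that same input by any bounded-error MST algorithm for general metrics.

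We do not claim that the exponents of $c$ are optimal. The lower bounds do not apply to algorithms that read Euclidean coordinates.

**Paper Outline.** Section 2 discusses earlier work and Section 3 defines the parameters. Section 4 presents the algorithm and proves it correct. Section 5 contains the upper bounds and Section 6 the lower bounds. Section 7 concludes.

## 2. RELATED WORK

**Euclidean MST Algorithms.** With coordinates in fixed dimension, the problem reduces to bichromatic closest pairs and can be solved in subquadratic time [1, 5, 18]. Cheng, Mo and Ding [6] recently obtained $O(N\log^{25}N)$ expected time in three dimensions. These worst-case bounds are incomparable with ours, which need no coordinates.

**Metric MST Algorithms.** Elkin's replacement for (1) is $O(c_m^{4+\lceil\log\rho\rceil}\log\Delta\cdot N\log N\,\alpha(N))$ [9, Theorem 4.4.14]. Here $c_m$ is a variant of the expansion constant, $\Delta$ is the aspect ratio, and $\rho$ is the ratio of the longest MST edge to the shortest. Our theorems involve neither $\Delta$ nor $\rho$.

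Andoni et al. [2] proved a quadratic query lower bound for doubling metrics. Höckendorff et al. [15] determined the complexity of the $(1+\varepsilon)$-approximate MST in bounded doubling dimension. Their lower bounds hide short pairs between clusters and count relabelings of a path. Theorem 6.1 uses both devices while controlling $c$, $c_p$ and $c_l$.

**Trees and Pair Decompositions.** Our deterministic tree is a variant of the cover tree [4], whose analysis was repaired in [10]. We put it in a binary form like that of the greedy tree [7]. Our randomized tree is the net-tree of Har-Peled and Mendel [13].

Well-separated pairs were applied to the MST by Callahan and Kosaraju [5]. GeoMST2 [20] postpones the closest-pair computation for such a pair until Kruskal's algorithm needs it. Best-first search over pairs of nodes appears in [14]. We carry out each closest-pair computation only as far as Kruskal's algorithm requires, and use heap selection [11, 16] to spend constant amortized time per step.

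**Certificates.** Comparing an algorithm with the shortest proof of its answer follows Demaine, López-Ortiz and Munro [8]. For Lipschitz optimization, Bachoc, Cesari and Gerchinovitz [3] proved matching instance-dependent bounds when the Lipschitz constant has a margin. Our use of a margin is modeled on theirs.

## 3. PROPERTIES OF THE DATA

We work on a real RAM with a distance oracle. Only the net-tree construction needs random bits, floors and logarithms. We write $B(p,r)=\{q\in S:d(p,q)\le r\}$, and $\log$ has base 2. A pair of points always consists of two distinct points.

**Expansion Constant and Dimension.**

**Definition 1.** The *expansion constant* [17] is the least $c\ge2$ such that $|B(p,2r)|\le c|B(p,r)|$ for all $p\in S$ and $r>0$. The *doubling dimension* is the least $\dim\ge1$ such that every ball of $S$ is covered by at most $2^{\dim}$ balls of half its radius.

Allowing centers in an ambient space, as [19] does, can only increase $c$. It is known that $\dim=O(\log c)$ [12]. Repeated halving gives the *packing bound*: for $R\ge s>0$, a ball of radius $R$ contains at most $(4R/s)^{\dim}$ points that are pairwise more than $s$ apart.

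**Cluster and Linkage Expansion Constants.** Whenever $c_p$ or $c_l$ is mentioned, we assume distinct distances, as [19] does. The *Borůvka clustering* starts from singletons. Each level is obtained from the previous one by adding the shortest edge that leaves each cluster. For a cluster $C\neq S$, let $\ell(C)$ be the length of that edge.

**Definition 2** [19]**.** The constant $c_p$ is the least number such that, at every level and for all $p\in S$ and $r>0$, the ball $B(p,2r)$ meets at most $c_p$ times as many clusters as $B(p,r)$.

**Definition 3** [19]**.** Let $n(S_1,S_2,r)$ count the pairs in $S_1\times S_2$ at distance at most $r$. The constant $c_l$ is the least number such that
$$n(S_1,S_2,2r)\le c_l\,n(S_1,S_2,r)$$
whenever $S_1,S_2$ are subsets of two different clusters of one level and $n(S_1,S_2,r)>0$.

The last condition is missing in [19], and without it no finite $c_l$ exists (compare [9]). Our upper bound uses only two consequences of these definitions. For different clusters $C,C'$ of one level:

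- **(C1)** For $a\in C$, the ball $B(a,7\ell(C)/4)$ meets at most $c_p$ clusters of that level.
- **(C2)** $n(C,C',2\ell(C))\le c_l$.

The first holds because $B(a,7\ell(C)/8)$ meets only $C$. The second holds because $n(C,C',r)=1$ at $r=d(C,C')\ge\ell(C)$. The upper bound is therefore valid for any other repair of Definition 3 that implies (C2).

**Slack and Certificates.** The remaining definitions allow equal distances. The *single-linkage distance* $u(a,b)$ is the minimum, over paths from $a$ to $b$, of the length of the longest edge. It is attained by the path in any MST. It satisfies $u\le d$ and the ultrametric inequality $u(a,b)\le\max\{u(a,x),u(x,b)\}$.

**Definition 4.** The *slack* of a pair is $g(a,b)=d(a,b)-u(a,b)$. The pair is a *near tie* if $d(a,b)\le\frac32u(a,b)$. Let $T$ be the number of near ties.

**Definition 5.** For $\varepsilon\ge0$, a pair $\{p,q\}$ *$\varepsilon$-certifies* $\{a,b\}$ if, for some naming of the endpoints,
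$$d(p,q)-(1+\varepsilon)\big(d(p,a)+d(q,b)\big)\ge u(a,b).$$
Let $K_\varepsilon$ be the least size of a set of pairs whose members together $\varepsilon$-certify every pair.

For $\varepsilon=0$, this is the triangle-inequality proof that the edge $ab$ cannot improve the tree. Every pair certifies itself. For $\varepsilon>0$, an MST edge is certified only by itself, because its slack is zero. Hence $K_\varepsilon\ge N-1$ for $\varepsilon>0$.

**Definition 6.** For $0<\eta\le1$, a metric is *$\eta$-strict* if, for all $x,y,z$,
$$d(x,z)\le d(x,y)+d(y,z)-\eta\min\{d(x,y),d(y,z)\}.$$

This is the small rough angle condition of [21]. Ultrametrics are $1$-strict. For any metric $d$ and $0<\gamma<1$, the metric $d^\gamma$ is $(2-2^\gamma)$-strict, since convexity gives $(1+t^{1/\gamma})^\gamma\le1+(2^\gamma-1)t$ on $[0,1]$.

**Intuition for the Parameters.** Many near ties can share one certifying pair. For an example, fix $n$, take a large integer $R$, and let $S$ consist of the points of $\mathbb Z^n$ in the Euclidean balls of radius $R$ around $0$ and $4Re_1$. Then $u=1$ inside each ball and $u=2R$ across. Points within $R/2$ of the two facing tips give $T=\Omega(N^2)$.

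Nevertheless $K_1=O(N)$. The $O(N)$ pairs with slack below $6$ certify themselves. A pair with slack in $[6\cdot2^j,12\cdot2^j)$ is $1$-certified by the nearest points of a $2^j$-net. Inside the balls this uses $O(N/2^{jn})$ net pairs. Across the balls, both endpoints lie in caps of depth $O(2^j)$ and width $O(\sqrt{R2^j})$, so $O((R/2^j)^{n-1})$ net pairs suffice. These counts sum to $O(N)$.

## 4. LAZY DUAL-TREE KRUSKAL ALGORITHM

**The Tree.** For $0<\beta\le1$, a *$\beta$-tree* is a full binary tree whose leaves are the points of $S$. A node $v$ has a set $S_v$ of leaves below it, a center $x_v\in S_v$ and a radius $r_v$. Three invariants hold.

1. *Covering.* $S_v\subseteq B(x_v,r_v)$. Radii do not increase downward, and they vanish exactly at the leaves.
2. *Inheritance.* One child of an internal node $v$ has center $x_v$. The center $y$ of the other child satisfies $d(x_v,y)\le r_v/2$. We say that $y$ is *born* at $v$ and put $\sigma(y)=r_v$. The center of the root has $\sigma=\infty$.
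3. *Separation.* For $y\ne z$ we have $d(y,z)>\beta\,\sigma(y,z)$, where $\sigma(y,z)=\min\{\sigma(y),\sigma(z)\}$.

The nodes centered at $y$ form a path ending at the leaf $y$, so $\sigma$ is well defined. Lemma 5.5 constructs such trees.

**The Pair Forest.** For two tree nodes $P=(v,w)$ with disjoint point sets, put $d(P)=d(x_v,x_w)$ and $r(P)=\max\{r_v,r_w\}$. We say that $P$ *contains* the point pairs in $S_v\times S_w$.

The roots of the *pair forest* are the $N-1$ pairs of siblings. If $r(P)=0$, then $P$ is *terminal*. Otherwise we *split* the member of $P$ with the larger radius, choosing the first in case of a tie. Replacing it by each of its children gives the two children of $P$. The forest nodes that contain a given point pair form a single path from a root to a terminal.

A *block* is a forest node $Q$ with $d(Q)>3r(Q)$, none of whose proper ancestors has this property. Every terminal satisfies the inequality, so each point pair lies in exactly one block.

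**Probing a Block.** For $P$ in the subtree of a block $Q$, define the *key*
$$\kappa(P)=\max\{d(P')-2r(P'):P'\text{ lies on the path from }Q\text{ to }P\}.$$
This is a lower bound on the length of every pair in $P$, and it is exact if $P$ is terminal. Keys do not decrease downward, so the subtree is a binary min-heap. A child and its key can be generated from the parent in constant time.

We use the following result.

> **Heap selection** (Frederickson [11]; see also [16]). The $k$ smallest items of a binary min-heap, accessed from the root through child pointers, can be found deterministically in $O(k)$ time.

Each block has a budget $k_Q$. The routine Probe$(Q)$ selects $k_Q$ nodes of smallest key in the subtree of $Q$, or all its nodes if there are fewer. Missing children are treated as having infinite key. There are two outcomes.

- If a terminal is selected, then a selected terminal of least key is a closest pair of $Q$. We call $Q$ *resolved* and let $\mathrm{val}(Q)$ be that key.
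- Otherwise we let $\mathrm{val}(Q)$ be the largest selected key.

All keys are at least $d(Q)-2r(Q)>r(Q)$. In both cases, therefore,
$$r(Q)<\mathrm{val}(Q)\le d(a,b)\quad\text{for every pair }\{a,b\}\text{ in }Q.\tag{2}$$

**Algorithm 1: LazyDualTreeKruskal**

```
1  F <- empty forest on S
2  list the blocks by expanding the pair forest from its roots
3  for each block Q:
4      k_Q <- ceil(log N); Probe(Q); insert Q in a priority queue
5  while the queue is not empty:
6      extract a block Q = (v,w) of least val(Q)
7      if x_v and x_w are connected in F: discard Q
8      else if Q is resolved: add its closest pair to F; discard Q
9      else: k_Q <- 2 k_Q; Probe(Q); reinsert Q
10 return F
```

**Theorem 4.1.** *Whenever line 6 extracts a block of value $\tau$, every two points at distance less than $\tau$ are connected in $F$. The algorithm returns an MST.*

*Proof.* Suppose the first claim fails, and let $\{a,b\}$ be a shortest pair that is not connected. Let $Q=(v,w)$ be its block, with $a\in S_v$ and $b\in S_w$. By (2), $\mathrm{val}(Q)\le d(a,b)<\tau$, so $Q$ has already been discarded. Hence some point of $S_v$ is connected to some point of $S_w$.

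Every point of $S_v$ is within $r(Q)<d(a,b)$ of $x_v$. By the choice of $\{a,b\}$, it is connected to $x_v$. The same holds for $S_w$ and $x_w$. Thus $a$ and $b$ are connected, a contradiction.

The loop terminates, because a sufficiently large budget resolves any block. The argument above with $\tau=\infty$ shows that the final $F$ is connected.

Finally, let line 8 add an edge $ab$ of length $\tau$. Since $\tau>r(Q)$, the first claim connects $a$ to $x_v$ and $b$ to $x_w$. So $ab$ joins two different components, and by the first claim no shorter pair does. The insertions therefore form an execution of Kruskal's algorithm on the complete graph. ∎

## 5. RUNTIME ANALYSIS

Our two upper bounds are as follows. The algorithm is not given $c$, $c_p$, $c_l$ or $\varepsilon$.

**Theorem 5.1.** *On any $N$-point metric, Algorithm 1 with the tree of Lemma 5.5(a) computes an MST deterministically in time $O(c^6N\log N+T)$. If the distances are distinct, this time is*
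$$O\big(c^6N\log N+N\min\{c^2c_l,\ c^3\sqrt{c_pc_l}\}\big).$$

**Theorem 5.2.** *On any $N$-point metric and for every $0<\varepsilon\le1$, Algorithm 1 with the tree of Lemma 5.5(b) computes an MST in expected time*
$$2^{O(\dim)}N\log N+(2/\varepsilon)^{O(\dim)}K_\varepsilon .$$

Both bounds include building the tree. We first express the cost of the algorithm by two counts of point pairs, and then bound these counts.

For a fixed $\beta$-tree, let $E_t$ be the number of pairs with $d(a,b)\le t\,\sigma(a,b)$. Call a pair *critical* if
$$g(a,b)\le\tfrac52\,\sigma(a,b),$$
and let $X$ be the number of critical pairs.

**Theorem 5.3.** *Given a $\beta$-tree, Algorithm 1 takes time $O((N+E_{7/2})\log N+X)$, with an absolute implied constant.*

*Proof.* *Charging nodes to point pairs.* Let $P=(v,w)$ be a nonterminal forest node in which $v$ is split, and let $y$ be the point born at $v$. Put $f(P)=\{y,x_w\}$. This pair is contained in $P$.

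The map $f$ is injective. To see this, follow the path of forest nodes that contain a pair $\{a,b\}$. Once the two centers are $a$ and $b$, inheritance keeps them so. If $f(P)=\{a,b\}$, then $P$ is the last node of the path before this happens.

Next, the parents of $v$ and $w$ both have radius at least $r(P)$. This holds at the roots of the forest. It passes from $P$ to its children because the split node has radius $r(P)$ and $r(\cdot)$ does not increase. Now $x_w$ is either the center of the root or is born at a proper ancestor of $w$, so $\sigma(x_w)\ge r(P)$. Also $\sigma(y)=r(P)$ and $d(x_v,y)\le r(P)/2$. Hence
$$\sigma(f(P))=r(P),\qquad d(f(P))\le d(P)+r(P)/2.\tag{3}$$

*Listing the blocks.* A node $P$ expanded in line 2 has $d(P)\le3r(P)$. By (3), $f(P)$ is counted in $E_{7/2}$. The number of blocks is $N-1$ plus the number of expanded nodes, so it is less than $N+E_{7/2}$. The first probe, first insertion and last extraction of each block cost $O(\log N)$.

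*Doubling the budgets.* Suppose line 9 is reached with a block $Q$ of value $\tau$ and old budget $k$. By (2) and Theorem 4.1, each side of $Q$ lies in one component of $F$. The test in line 7 shows that the two components differ. Any path between them has an edge of length at least $\tau$, again by Theorem 4.1. Thus $u(a,b)\ge\tau$ for every pair in $Q$.

The previous probe selected $k$ nonterminal nodes $P$, each with $d(P)-2r(P)\le\tau$. For each of them, (3) gives
$$d(f(P))\le\tau+\tfrac52r(P)\le u(f(P))+\tfrac52\sigma(f(P)).$$
So $Q$ contains at least $k$ critical pairs.

This iteration costs $O(k+\log N)=O(k)$. As budgets double, all such iterations for $Q$ together cost at most a constant times the number of critical pairs in $Q$. The total over all blocks is $O(X)$.

*Components.* We store a component label at each point and relabel the smaller component at each union. A test takes constant time, and all unions take $O(N\log N)$ time. ∎

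**Building the Tree.** The next lemma counts points at all scales at once. It lets us avoid multiplying a bound on the width of the tree by a bound on its depth.

**Lemma 5.4 (Counting).** *Let $p\in S$, $t\ge1$ and $Y\subseteq S\setminus\{p\}$, and put $s_y=d(p,y)/(2t+1)$. Suppose that*

- *$d(y,z)>\min\{d(p,y),d(p,z)\}/t$ for all distinct $y,z\in Y$, and*
- *$|B(p,(2t+2)s_y)|\le A\,|B(y,s_y)|$ for all $y\in Y$.*

*Then $|Y|\le A(1+\ln N)$.*

*Proof.* Let $y,z\in Y$ be distinct, with $d(p,y)\le d(p,z)$. Then $d(p,y)<t\,d(y,z)$ and $d(p,z)<(t+1)d(y,z)$, so $s_y+s_z<d(y,z)$. The balls $B(y,s_y)$ are therefore disjoint.

Give each $x\in S$ the weight $1/|B(p,d(p,x))|$. The $j$th point in order of distance from $p$ has weight at most $1/j$, so the total is at most $1+\ln N$. A point of $B(y,s_y)$ is within $(2t+2)s_y$ of $p$, so its weight is at least $1/(A|B(y,s_y)|)$. Each of the disjoint balls thus has weight at least $1/A$. ∎

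**Lemma 5.5 (Construction).** *(a) A $\frac14$-tree can be built deterministically in time $O(c^5N\log N)$. (b) A $\frac1{200}$-tree can be built in expected time $2^{O(\dim)}N\log N$.*

*Proof.* (a) We first build a tree with one node per point and a *height* $h$ at each node. The first point is the root and has height $\infty$.

To insert $p$, call an earlier point $z$ *eligible* if $d(p,z)\le h(z)$. Make $p$ a child of a nearest eligible point $q$, and set $h(p)=d(p,q)/2\le h(q)/2$. Every earlier $z$ has either $d(p,z)>h(z)$ or $d(p,z)\ge2h(p)$. Consequently
$$d(y,z)>\min\{h(y),h(z)\}\quad\text{for all }y\ne z.\tag{4}$$
Heights at least halve along tree edges. If $y$ is a child of $q$ and $z$ lies in the subtree of $y$, induction along the path gives
$$d(q,z)\le4h(y)-2h(z).\tag{5}$$

We keep each child list sorted by decreasing height. To find the eligible points, start by visiting the root. At a visited point $q$, recursively visit the children $y$ with $4h(y)\ge d(p,q)$, stopping at the first child that fails. If the subtree of $y$ contains an eligible $z$, then (5) gives $d(p,q)\le h(z)+d(q,z)\le4h(y)$. So every eligible point is visited.

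Every visited point $y$ other than the root has $d(p,y)\le6h(y)$. By (4), these points satisfy the first condition of Lemma 5.4 with $t=6$. The second holds with $A=c^5$, since $B(p,14s_y)\subseteq B(y,27s_y)$. All balls here are taken in the whole of $S$. Thus $O(c^5\log N)$ points are visited. The children that precede $p$ in its parent's list were all visited, so updating the list fits in the same bound.

To make the tree binary, let $q$ have children $y_1,\dots,y_k$ in sorted order. For $j\le k$, create a node $(q,j)$ with center $q$, radius $4h(y_j)$, and children $(q,j+1)$ and $(y_j,1)$. The node $(q,k+1)$ is the leaf $q$. Covering follows from (5) and the ordering of heights. Inheritance follows from $d(q,y_j)=2h(y_j)$. Finally $\sigma=4h$, so (4) is separation with $\beta=1/4$.

(b) Har-Peled and Mendel [13, Definition 2.1, Theorem 3.1 and Section 9] build the following tree in the stated expected time, without being given $\dim$. Its leaves are the points of $S$, and each internal node has at least two children. A node $v$ has a representative $x_v\in S_v$ and a level $i(v)$. Levels decrease downward and are $-\infty$ at the leaves. One child of each internal node inherits its representative. Moreover $S_v\subseteq B(x_v,2.2\cdot11^{i(v)})$, and each child $w$ of $v$ satisfies $B(x_w,0.3\cdot11^{i(v)-1})\subseteq S_w$.

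Replace each internal node $v$ by a chain of binary nodes with center $x_v$ and radius $4.4\cdot11^{i(v)}$. The chain splits off the non-inheriting children one at a time. Covering and inheritance are immediate.

For separation, let $w_y$ be the highest net-tree node represented by $y$. Every descendant of $w_y$ that contains $y$ is represented by $y$. So for $y\ne z$ we cannot have both $z\in S_{w_y}$ and $y\in S_{w_z}$. If, say, $z\notin S_{w_y}$, then $d(y,z)>\frac{0.3}{11\cdot4.4}\sigma(y)>\sigma(y)/200$. ∎

**Counting Pairs.**

**Lemma 5.6.** *In a $\beta$-tree, $E_t\le(4t/\beta)^{\dim}N$ for $t\ge1$. In a $\frac14$-tree,*
$$E_{7/2}\le c^6N\qquad\text{and}\qquad E_{15/2}\le c^6N(1+\ln N).$$

*Proof.* Charge each pair counted in $E_t$ to an endpoint $a$ of smaller $\sigma$, and put $s=\sigma(a)$. The partners of $a$ lie in $B(a,ts)$ and are pairwise more than $\beta s$ apart. The packing bound gives the first claim.

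Now let $\beta=1/4$ and $t=7/2$. The balls $B(b,s/8)$ around the partners $b$ are disjoint subsets of $B(a,29s/8)$. This ball lies in $B(b,57s/8)$, which has at most $c^6|B(b,s/8)|$ points. So $a$ has at most $c^6$ partners.

For $t=15/2$ we charge differently. Charge $\{p,y\}$ to $p$ if $|B(p,s)|\le|B(y,s)|$ for $s=d(p,y)/61$, breaking ties arbitrarily. Two partners $y,z$ of $p$ satisfy
$$d(y,z)>\sigma(y,z)/4\ge\min\{d(p,y),d(p,z)\}/30.$$
Also $|B(p,62s)|\le c^6|B(p,s)|\le c^6|B(y,s)|$. Lemma 5.4, with parameter $30$ and $A=c^6$, bounds the number of partners. ∎

**Lemma 5.7 (Near Ties).** *If the distances are distinct, then $T\le\mu N$, where $\mu=\min\{c^2c_l,\ c^3\sqrt{c_pc_l}\}$.*

*Proof.* Let $\{a,b\}$ be a near tie, and let $e$ be the longest edge on the MST path between $a$ and $b$. Its length is $\ell=u(a,b)$. At some level of the Borůvka clustering, $e$ is the shortest edge leaving a cluster $C$, so $\ell(C)=\ell$. The other edges of the path are shorter and cannot leave $C$. The path therefore crosses the boundary of $C$ exactly once, and we may assume $a\in C$ and $b\notin C$.

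The ball $B(a,\ell/2)$ lies in $C$, and all its points are within $2\ell$ of $b$. By (C2) it has at most $c_l$ points. Hence $|B(a,2\ell)|\le c^2c_l$.

The ball $B(b,\ell/4)$ is disjoint from $C$ and lies in $B(a,7\ell/4)$. By (C1) it meets at most $c_p$ clusters. Every pair in $B(a,\ell/4)\times B(b,\ell/4)$ has length at most $2\ell$. Applying (C2) to each of those clusters gives
$$|B(a,\ell/4)|\cdot|B(b,\ell/4)|\le c_pc_l .$$
Hence $|B(x,2\ell)|\le c^3\sqrt{c_pc_l}$ for $x=a$ or $x=b$.

Every near tie can thus be written as $\{x,y\}$ with $|B(x,d(x,y))|\le\mu$. For a fixed $x$, at most $\mu$ points $y$ have this property. ∎

*Proof of Theorem 5.1.* A critical pair that is not counted in $E_{15/2}$ has $g\le\frac52\sigma<d/3$, so it is a near tie. Thus $X\le E_{15/2}+T$. Theorem 5.3 and Lemmas 5.5(a) and 5.6 give the first bound. Lemma 5.7 gives the second. ∎

**Comparison with Certificates.** We show that a single distance can certify only a few critical pairs. For $L\ge1$, call a pair *$L$-fine* if $u(a,b)>L\,g(a,b)$. Say that $\{p,q\}$ *$L$-covers* $\{a,b\}$ if, for some naming of the endpoints,
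$$D\le d(p,q)-u(a,b)\le L\,g(a,b),\qquad\text{where }D=d(p,a)+d(q,b).\tag{6}$$
To check the right-hand inequality we will use the triangle inequality in the form
$$d(p,q)-u(a,b)\le g(a,b)+D.\tag{7}$$

**Lemma 5.8 (Covering).** *Fix a $\beta$-tree. Let $W$ be a random set of pairs such that each $L$-fine pair is $L$-covered by a member of $W$ with probability at least $2/3$. Then*
$$X\le(20L/\beta)^{\dim}N+\tfrac32(10L/\beta)^{2\dim}\,\mathbb E|W|.$$

*Proof.* A critical pair that is not $L$-fine has $d\le(L+1)g\le5L\sigma$. By Lemma 5.6 there are at most $(20L/\beta)^{\dim}N$ of these.

Fix $p,q$, and let $\{a,b\}$ be an $L$-fine critical pair satisfying (6). Then
$$u(a,b)>L\,g(a,b)\ge D\ge\max\{u(p,a),u(q,b)\}.$$
The ultrametric inequality forces $u(p,q)=u(a,b)$. With $G=g(p,q)$, condition (6) now gives
$$D\le G\le L\,g(a,b)\le\tfrac52L\,\sigma(a,b).$$

If $G=0$, then $\{a,b\}=\{p,q\}$. Otherwise $a\in B(p,G)$ and $b\in B(q,G)$, and both have $\sigma\ge2G/(5L)$. Points with such values of $\sigma$ are pairwise more than $2\beta G/(5L)$ apart. By the packing bound, each of the two balls holds at most $(10L/\beta)^{\dim}$ of them.

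So each member of $W$ covers at most $(10L/\beta)^{2\dim}$ critical pairs that are $L$-fine. In expectation at least two thirds of all such pairs are covered, which proves the lemma. ∎

*Proof of Theorem 5.2.* Put $L=2/\varepsilon$. If $\{p,q\}$ $\varepsilon$-certifies $\{a,b\}$, then $(1+\varepsilon)D\le d(p,q)-u(a,b)$. By (7), $D\le g(a,b)/\varepsilon$, and a second use of (7) gives (6).

Take $W$ to be a smallest certifying set. Since $K_\varepsilon\ge N-1$, Lemma 5.8 yields $X\le(2/\varepsilon)^{O(\dim)}K_\varepsilon$ for every $\frac1{200}$-tree. Theorem 5.3 and Lemmas 5.5(b) and 5.6 complete the proof. ∎

## 6. LOWER BOUNDS

**Tightness in the Expansion Constants.** A *comparison algorithm* may compute arbitrary real expressions from the distances it queries. Its control flow and output depend on those expressions only through comparisons. The deterministic algorithm of Theorem 5.1 is of this kind.

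**Theorem 6.1.** *There is an absolute constant $c_0$ with the following property. For all integers $m,k\ge2$ and $N=km$, there is a family of $N$-point metrics with distinct distances, $c\le c_0$, $c_p\le c_0$ and $c_l\le m^2$. Any randomized algorithm that finds the MST of each member with probability at least $2/3$ makes at least $Nm/48$ expected queries on some member. If it is a comparison algorithm, it also makes $\Omega(N\log N)$ expected comparisons on some member.*

*Proof.* *The metrics.* Take $k$ groups $G_i=\{(i,s):1\le s\le m\}$. Put $d_0((i,s),(i,t))=|s-t|$, and $d_0((i,s),(j,t))=m|i-j|$ for $i\ne j$. This is a metric.

Fix distinct numbers $\pi(x,y)\in(3/16,1/4)$, one for each pair, so that $\pi((i,s),(i,s+1))$ increases with $s$. Also fix $1/8<\omega_1<\dots<\omega_{k-1}<3/16$. For each $i<k$, choose a *secret pair* in $G_i\times G_{i+1}$ and reset its value of $\pi$ to $\omega_i$.

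All values of $\pi$ lie within a factor of two of each other, so $\pi$ is a metric. Hence so is $d=d_0+\pi$. Its distances have distinct fractional parts. The family consists of all these metrics and their relabelings.

*The constants.* The first Borůvka step joins each group into a path. The second adds all the secret pairs. The levels are therefore the singletons, the groups and $S$, which gives $c_l\le m^2$. A ball of radius $r$ has $\Theta(\min\{N,1+r\})$ points and meets $\Theta(\min\{k,1+r/m\})$ groups, with absolute constants. So $c$ and $c_p$ are bounded.

*Queries.* Choose the secret pairs independently and uniformly. Fix $i$, the other secret pairs and the random bits. Consider the reference run in which queries in $G_i\times G_{i+1}$ receive their values from before the reset. The true run agrees with it until the $i$th secret pair is queried.

Suppose the true run is correct and queries at most $m^2/4$ pairs of $G_i\times G_{i+1}$. Then the secret pair is one of the first $\lfloor m^2/4\rfloor$ such pairs queried by the reference run, or it is the unique such pair in that run's output. This has probability at most $1/4+1/m^2\le1/2$.

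Averaging over the fixed choices, with probability at least $1/6$ the algorithm queries more than $m^2/4$ pairs of $G_i\times G_{i+1}$. Summing over $i$ gives at least $(k-1)m^2/24\ge Nm/48$ expected queries.

*Comparisons.* With secret pairs $\{(i,m),(i+1,1)\}$, the MST is a Hamiltonian path. Under a uniform relabeling it is uniform among $N!/2$ paths. For fixed random bits, at most $3^t$ outputs can be reached within $t$ comparisons. If $3^t\le N!/6$, the algorithm must therefore make more than $t$ comparisons with probability at least $1/3$. ∎

These metrics have $c_pc_l\le c_0m^2$. For bounded $c$, both terms of $O(N\log N+N\sqrt{c_pc_l})$ are therefore necessary. Taking $k=2$ shows that bounded $c$ alone permits no subquadratic algorithm.

**Optimality on Individual Inputs.** Let $\mathcal A$ be any randomized distance-oracle algorithm that returns an MST with probability at least $2/3$ on every $N$-point metric. Write $q_{\mathcal A}(d)$ for its expected number of queries on $d$. The algorithm $\mathcal A$ may be tailored to $d$, and its other computation is free.

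**Theorem 6.2.** *Let $d$ have doubling dimension $\dim$. The expected time on $d$ of the algorithm in Theorem 5.2 is at most $2^{O(\dim)}N\log N$ plus*

*(a) $(2/\eta)^{O(\dim)}\big(N+q_{\mathcal A}(d)\big)$, if $d$ is $\eta$-strict;*

*(b) $\big(2/(1-\gamma)\big)^{O(\dim)}\big(N+q_{\mathcal A}(d^\gamma)\big)$, for arbitrary $d$ and every $0<\gamma<1$.*

In part (b), the metric $d^\gamma$ orders the pairs exactly as $d$ does, so it has the same MSTs. The proof rests on the fact that a correct algorithm must find certifying pairs.

**Lemma 6.3.** *Run $\mathcal A$ on any metric, and let $W$ consist of the queried pairs and the at most $N-1$ output edges. Each pair $\{a,b\}$ is $0$-certified by a member of $W$ with probability at least $2/3$.*

*Proof.* For $0<\lambda<u(a,b)$, add a shortcut of length $\lambda$ between $a$ and $b$. The resulting shortest-path metric is
$$d'(p,q)=\min\{d(p,q),\ d(p,a)+\lambda+d(b,q),\ d(p,b)+\lambda+d(a,q)\}.$$
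Choose $\lambda$ so close to $u(a,b)$ that $d'=d$ on every pair that does not $0$-certify $\{a,b\}$. This is possible because only finitely many strict inequalities are involved.

We have $d'(a,b)=\lambda$, and every other changed distance exceeds $\lambda$. A path from $a$ to $b$ that avoids the edge $ab$ and has all $d'$-lengths at most $\lambda$ would have the same lengths in $d$. This contradicts $\lambda<u(a,b)$. So $ab$ belongs to every MST of $d'$, and $\mathcal A$ outputs it on $d'$ with probability at least $2/3$.

Fix random bits for which it does, and run $\mathcal A$ on $d$. Either this run queries a changed pair, or it agrees with the run on $d'$ and outputs $ab$. In both cases $W$ contains a pair that $0$-certifies $\{a,b\}$. ∎

*Proof of Theorem 6.2.* By Theorem 5.3 and Lemmas 5.5(b) and 5.6, it suffices to bound $X$ for each fixed $\frac1{200}$-tree. We apply Lemma 5.8 to the set $W$ of Lemma 6.3. Throughout, $u$ and $g$ denote $u(a,b)$ and $g(a,b)$, and they and $D$ are measured in $d$.

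(a) Put $L=3/\eta$, and let $\{p,q\}$ $0$-certify an $L$-fine pair $\{a,b\}$. Strictness, applied to $p,a,b$, gives
$$u+D\le d(p,q)\le d(p,b)+d(b,q)\le d(a,b)+D-\eta\min\{d(p,a),d(a,b)\}.$$
The minimum is therefore at most $g/\eta$. Since $d(a,b)\ge u>Lg$, we get $d(p,a)\le g/\eta$. By symmetry $d(q,b)\le g/\eta$. Now (7) gives (6). Lemma 5.8 applies with $\mathbb E|W|\le N+q_{\mathcal A}(d)$.

(b) Put $\varepsilon=1-\gamma$ and $L=2/\varepsilon$. Run $\mathcal A$ on $d^\gamma$, whose single-linkage distance is $u^\gamma$. Let $\{a,b\}$ be $L$-fine in $d$, and let $\{p,q\}$ $0$-certify it in $d^\gamma$. Subadditivity of $t\mapsto t^\gamma$ gives $d(p,q)^\gamma\ge u^\gamma+D^\gamma$.

The function $(1+t^\gamma)^{1/\gamma}$ is concave, so it is at least $1+(2^{1/\gamma}-1)t$ on $[0,1]$. Also $2^{1/\gamma}-2\ge\varepsilon$. Hence
$$d(p,q)\ge u+D+\varepsilon\min\{u,D\}.$$
By (7), $\min\{u,D\}\le g/\varepsilon$. Since $u>Lg$, it follows that $D\le g/\varepsilon$, and (7) again gives (6). Lemma 5.8 applies with $\mathbb E|W|\le N+q_{\mathcal A}(d^\gamma)$. ∎

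## 7. CONCLUSION

For metrics with distinct distances and expansion constant at most a sufficiently large constant, the complexity of the MST in terms of $N$ and the product $c_pc_l$ is $\Theta(N\log N+N\sqrt{c_pc_l})$, up to the trivial quadratic bound. This holds for comparison algorithms with a distance oracle. On a net-tree, the same algorithm competes with every certificate of fixed positive margin in bounded doubling dimension. We leave open the best exponents of $c$, and we have not evaluated the algorithm experimentally.
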